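# One Slope, Two Integrals: A Short Proof of the Correspondence Between Log-Probability Losses and $f$-Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

Regressing a model's log probabilities onto those of a target is a standard way to train GFlowNets and tune language models. Fawkes and Hartford (2026) show that convex losses for this regression are in bijection with $f$-divergences. Each loss has the gradient of its divergence on-policy and is minimised by the target off-policy. In this work, we give a short proof of this theorem by describing a loss and its divergence through one monotone function, their common slope. Both directions then follow together, without second-derivative convexity tests, score-function baselines or an inversion calculation. The argument covers losses that are not twice differentiable, and it gives the backward-policy identity for GFlowNets by reflection.

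## 1 Introduction

Many generative models are trained by penalising the log-ratio $\Delta_\theta=\log p_\theta-\log p_\star$ between a model and a target. The squared penalty can be minimised on data from any policy that covers the target. On data from the model itself, its expected gradient is that of the reverse KL divergence (Richter et al., 2020; Malkin et al., 2023).

The main theorem of Fawkes and Hartford (2026) extends both properties to a bijection between convex losses $\ell(\Delta_\theta)$ and $f$-divergences. It consists of their Propositions 4.2 and 4.4, labelled 4.3 and 4.5 in their appendix. They prove the two directions separately, each with a convexity calculation and a comparison of gradients. Hu et al. (2025) had earlier obtained a correspondence of the same kind for GFlowNets.

In this work, we start from the slope shared by the two objects. Integrating a monotone function $w(s)$ against $ds$ gives a divergence generator, and integrating it against $ds/s$ gives a loss. On-policy sampling cancels the factor $1/s$. Our contributions are the following:

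- We prove the full theorem, in both directions at once, using one-variable calculus. The complete proof is the three paragraphs of Appendix A.1.
- We deduce the forward and backward GFlowNet identities with no further gradient calculation.
- We show that the argument extends to convex functions with kinks, and that the gradient identity determines the pairing uniquely. Neither addition is needed for the main proof.

## 2 Related work

**GFlowNet losses.** Bengio et al. (2021) introduce GFlowNets, and Malkin et al. (2022) train them with the squared trajectory balance loss. Malkin et al. (2023) identify its on-policy gradient with a KL gradient, and da Silva et al. (2024) train with other divergences directly. Hu et al. (2025, Theorem 4.1 and the remarks after it) relate general regression losses to $f$-divergences in both directions, and note that convex losses remain valid off-policy. They also treat unnormalised flows and other balance conditions. Their paper and that of Fawkes and Hartford (2026) are the closest to ours, and we compare the arguments in Section 4.1.

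**$f$-divergences and their gradients.** It is classical that a generator can be centred to have zero slope at $1$ (Liese and Vajda, 2006), and Hu et al. use this convention. Describing losses and divergences through a shared weight function is a theme of Reid and Williamson (2011). Derivatives of $f$ are also familiar as policy-gradient weights (Go et al., 2023; Zhang and Ba, 2026). The relation $\ell'(\log u)=f'(u)-f'(1)$ itself occurs as an intermediate step in Fawkes and Hartford's proof. We claim neither this relation nor the correspondence as new. Our contribution is to show that taking the relation as the starting point makes the surrounding calculations unnecessary.

## 3 Motivation in the Squared Loss

Write $u=u_\theta=p_\theta/p_\star$, so that $\Delta_\theta=\log u$, and let $\nabla$ denote the gradient in $\theta$. At each sample,

$$
u\,\nabla\tfrac12(\log u)^2=(\log u)\,\nabla u=\nabla\,(u\log u-u+1).
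$$

Now average under $p_\star$. On the left, the factor $u$ turns this into an average under $p_\theta$. On the right, we get the gradient of $\mathrm{KL}(p_\theta\|p_\star)$.

The calculation works because $\tfrac12t^2$ at $t=\log u$ has the same slope as $u\log u-u+1$ at $u$. Both functions are convex because this slope increases, and both are minimised where it vanishes. Nothing else about the slope matters.

## 4 Generalising to Arbitrary Losses and $f$-Divergences

Throughout, $p_\theta$ and $p_\star$ are probability densities with respect to a common measure on an arbitrary sample space.

**Definition 4.1.** A *generator* is a differentiable convex function $f:(0,\infty)\to\mathbb R$ with $f(1)=0$ and $f'(1)=1$. A *loss* is a differentiable convex function $\ell:\mathbb R\to\mathbb R$ with $\ell(0)=\ell'(0)=0$. They are *standardised* if $f''(1)=1$ and $\ell''(0)=1$, respectively.

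The *centred generator* is $F(u)=f(u)-(u-1)$. For $p_\theta\ll p_\star$ we have $\mathbb E_{p_\star}[u_\theta]=1$, so

$$
\mathcal D_f(p_\theta\|p_\star):=\mathbb E_{p_\star}[f(u_\theta)]=\mathbb E_{p_\star}[F(u_\theta)].
$$

We define $f(0)$ and $\ell(\pm\infty)$ by limits, and set $\Delta_\theta=0$ where both densities vanish.

Statements about gradients need the usual regularity:

> **(R)** Near $\theta$, the density $p_\theta$ is differentiable in $\theta$, its support is fixed and lies in that of $p_\star$, and the divergence is finite. Moreover, $\mathbb E_{p_\star}[F(u_\theta)]$ may be differentiated under the expectation.

The interchange is automatic on a finite space. It also holds whenever $\|\nabla F(u_\theta)\|$ has an integrable bound that is locally uniform in $\theta$. Fawkes and Hartford implicitly make this interchange for both $f(u_\theta)$ and $u_\theta$, and we need it only for their difference. Appendix B.3 shows that it cannot simply be dropped.

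**Theorem 4.2** (Fawkes and Hartford, 2026; see also Hu et al., 2025). *The maps*

$$
\mathcal L_f(t)=\int_0^t\big(f'(e^s)-1\big)\,ds,
\qquad
f_\ell(u)=u-1+\int_1^u\ell'(\log s)\,ds
\tag{1}
$$

*are mutually inverse bijections between generators and losses. They preserve strict convexity and standardisation. Every corresponding pair $(f,\ell)$ has the following properties.*

1. ***Off-policy.*** *For any distribution $\mu$, the objective $\mathcal J_\mu(\theta)=\mathbb E_\mu[\ell(\Delta_\theta)]$ is nonnegative and vanishes when $p_\theta=p_\star$. If $p_\star\ll\mu$ and the pair is strictly convex or standardised, it vanishes only when $p_\theta=p_\star$.*

2. ***On-policy.*** *Under (R),*

$$
\mathbb E_{p_\theta}\big[\nabla\ell(\Delta_\theta)\big]=\nabla\mathcal D_f(p_\theta\|p_\star).
\tag{2}
$$

Here $p_\star\ll\mu$ is the support condition. For densities, it says that $\mu>0$ almost everywhere that $p_\star>0$.

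The proof, in Appendix A.1, observes that both maps in (1) express the same relation:

$$
\boxed{\;\ell'(\log u)=w(u)=F'(u)\;}
\tag{3}
$$

**Example 4.3.** Three slopes give three familiar pairs.

| Divergence | $w(u)$ | $F(u)$ | $\ell(t)$ |
|---|---|---|---|
| Reverse KL | $\log u$ | $u\log u-u+1$ | $t^2/2$ |
| Forward KL | $1-1/u$ | $u-1-\log u$ | $t+e^{-t}-1$ |
| Pearson $\chi^2$ | $u-1$ | $(u-1)^2/2$ | $e^t-t-1$ |

**Normalising constants.** Fawkes and Hartford start their converse from any differentiable, strictly convex $\ell$ minimised at $0$, and form

$$
\lambda_1\int_1^u\ell'(\log s)\,ds+\lambda_2(u-1)+c.
$$

Their boundary conditions require $0<\ell''(0)<\infty$ and give $\lambda_1=1/\ell''(0)$, $\lambda_2=1$ and $c=0$. This is our $f_{\tilde\ell}$ for the standardised loss $\tilde\ell=\lambda_1(\ell-\ell(0))$. Their converse is therefore Theorem 4.2 applied to $\tilde\ell$. Their identities must be read with this rescaling, as in their proof, since their formula sends both $t^2$ and $t^2/2$ to $u\log u$. Other choices of $\lambda_2$ and $c$ change the divergence only by a constant.

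### 4.1 Comparison with Earlier Proofs

Hu et al. put the target in the first argument of the divergence. Their loss is $g(t)=\ell(-t)$, and their generator is $t\int_1^t g'(\log s)s^{-2}\,ds$, which equals $tF(1/t)$. The theorem is elementary, and our proof uses the chain rule as the earlier ones do. The saving lies in the steps that disappear.

| Step | Fawkes and Hartford | Hu et al. | This work |
|---|---|---|---|
| Convexity | A second-derivative test in each direction | Differentiate the integral transform twice | Both sides say that $w$ is monotone |
| Inverse map | Match coefficients, integrate, solve for constants | Solve the integral transform for $g$ | Both sides are determined by $w$ |
| Gradient | Put both sides in score-function form, then insert a baseline | Differentiate a divergence with the model in both the weight and the ratio | Cancel $u$ against $1/u$ |
| Derivatives assumed everywhere | Two | Two | One |

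The last row matters for the theorem as originally stated.

**Example 4.4.** The loss $\ell(t)=t^2/2+\max(t-1,0)^2$ is differentiable, strictly convex and standardised. It has no second derivative at $1$, so the earlier convexity tests do not apply as written. Its slope $w(u)=\log u+2\max(\log u-1,0)$ is continuous and increasing, and our proof applies unchanged.

### 4.2 Kinks and Uniqueness

Even the first derivative can be dispensed with.

**Proposition 4.5.** *Allow as generators all convex $f$ with $f(1)=0$ and $f(u)\ge u-1$, and as losses all convex $\ell\ge0$ with $\ell(0)=0$. Read $f'$ and $\ell'$ as right derivatives. Then Theorem 4.2 holds with the gradients in (2), and in the interchange in (R), replaced by one-sided directional derivatives.*

Every convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$ takes this form after adding a multiple of $u-1$. For example, $F(u)=|u-1|$ pairs with $\ell(t)=|t|$. This justifies the total variation loss listed by Fawkes and Hartford, including at its kink.

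No other pairing has the on-policy property.

**Proposition 4.6.** *Let $f$ and $\ell$ be as in Definition 4.1. If (2) holds for every positive target on two points and every $p_\theta=(\theta,1-\theta)$ with $0<\theta<1$, then $\ell=\mathcal L_f$.*

Both propositions are proved in Appendix B.

## 5 Application to Generative Flow Networks

### 5.1 Background: Trajectory Balance

A GFlowNet samples a trajectory $\tau$ through a finite directed acyclic graph with probability $\pi_F(\tau\mid\theta)$. The trajectory ends at a state $x_\tau$ with reward $R(x_\tau)>0$. A backward policy defines a second distribution on trajectories,

$$
\pi_B(\tau\mid\phi)=\frac{R(x_\tau)}{Z}\,\pi_B(\tau\mid x_\tau,\phi),
\qquad Z=\sum_xR(x).
$$

We take both policies to be positive and differentiable in their parameters. As in Fawkes and Hartford's proof, $R$ and $Z$ are absorbed into $\pi_B$, so the trajectory balance residual is $\Delta=\log(\pi_F/\pi_B)$.

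### 5.2 The Backward Policy by Reflection

Exchanging the two policies changes the sign of $\Delta$. The backward divergence is therefore the one paired with the reflected loss $t\mapsto\mathcal L_f(-t)$. This gives Proposition 5.1 of Fawkes and Hartford, as we verify in Appendix A.2.

**Corollary 5.1.** *For a generator $f$, let $h(u)=\int_1^u\big(2-f'(1/s)\big)\,ds$. Then $h$ is a generator, and*

$$
\nabla_\theta\mathcal D_f(\pi_F\|\pi_B)=\mathbb E_{\pi_F}[\nabla_\theta\mathcal L_f(\Delta)],
\qquad
\nabla_\phi\mathcal D_h(\pi_B\|\pi_F)=\mathbb E_{\pi_B}[\nabla_\phi\mathcal L_f(\Delta)].
$$

## 6 Conclusion

We have proved the correspondence between log-probability losses and $f$-divergences by treating each pair as two integrals of one monotone function. Its monotonicity gives convexity on both sides, its zero gives the off-policy minimiser, and its value gives the common on-policy gradient.

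## Appendix A. Proofs

Besides the chain rule and the fundamental theorem of calculus, we use one textbook fact. A differentiable function on an open interval is convex (strictly convex) exactly when its derivative is nondecreasing (strictly increasing), and the derivative is then continuous.

### A.1 Proof of Theorem 4.2

**The bijection.** Let $W$ be the set of continuous nondecreasing functions $w:(0,\infty)\to\mathbb R$ with $w(1)=0$. By the fact above, $f\mapsto f'-1$ and $\ell\mapsto\ell'\circ\log$ are bijections onto $W$ from the generators and from the losses, each inverted by integration. Each map in (1) is one of these bijections followed by the inverse of the other. Hence the maps in (1) are mutually inverse, and corresponding pairs satisfy (3). On either side, strict convexity means that $w$ is strictly increasing. Since $\log'(1)=1$, standardisation on either side means that $w'(1)=1$.

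**Part 1.** A convex function lies above its tangents, so $\ell\ge\ell(0)=0$, which gives the first claim. A second zero would make $\ell$ vanish on an interval ending at $0$, which is impossible if $\ell$ is strictly convex or $\ell''(0)=1$. In these cases, $\mathcal J_\mu(\theta)=0$ forces $p_\theta=p_\star$ almost everywhere under $\mu$, and hence under $p_\star$. This accounts for all the mass of $p_\theta$, so the distributions coincide.

**Part 2.** By (3), on the support of $p_\theta$,

$$
u_\theta\,\nabla\ell(\log u_\theta)=w(u_\theta)\,\nabla u_\theta=\nabla F(u_\theta).
$$

Off that support, $F(u_\theta)$ is constant in $\theta$. Integrating against $p_\star$ gives $\mathbb E_{p_\theta}[\nabla\ell(\Delta_\theta)]$ on the left and, by (R), $\nabla\mathcal D_f(p_\theta\|p_\star)$ on the right. $\qquad\blacksquare$

### A.2 Proof of Corollary 5.1

The first identity is (2) with model $\pi_F$ and target $\pi_B$. The reflected loss $\ell(t)=\mathcal L_f(-t)$ has $\ell'(\log s)=1-f'(1/s)$, so $f_\ell=h$ by (1). The second identity is (2) for this loss, with model $\pi_B$ and target $\pi_F$. $\qquad\blacksquare$

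## Appendix B. Extensions and Regularity

### B.1 Proof of Proposition 4.5

We use the nonsmooth form of the textbook fact (Rockafellar, 1970, Sections 10 and 24). On an open interval, taking the right derivative is a bijection from finite convex functions, modulo constants, to nondecreasing right-continuous functions. Its inverse is integration, and strictly convex functions correspond to strictly increasing ones. The left derivative is the left limit of the right derivative, and finite convex functions are locally Lipschitz.

Let $W$ now consist of the nondecreasing right-continuous $w$ with $w\le0$ on $(0,1)$ and $w\ge0$ on $[1,\infty)$. The proofs of the bijection and of Part 1 are unchanged. Relation (3) holds for right derivatives and, by taking left limits, for left derivatives.

Let $\partial_v$ be the one-sided derivative in a parameter direction $v$. Then

$$
u_\theta\,\partial_v\ell(\log u_\theta)=\partial_vF(u_\theta).
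$$

If $\partial_vu_\theta>0$, this follows from (3) for right derivatives. If $\partial_vu_\theta<0$, it follows from (3) for left derivatives. If $\partial_vu_\theta=0$, both sides vanish because $\ell$ and $F$ are locally Lipschitz. Integrate against $p_\star$ as before. $\qquad\blacksquare$

### B.2 Proof of Proposition 4.6

Fix $0<a<1<b$, and put $q=(1-a)/(b-a)$. For the target $(q,1-q)$ and the parameter $\theta=qb$, the density ratios at the two points are $b$ and $a$. Identity (2) becomes

$$
\ell'(\log b)-\ell'(\log a)=f'(b)-f'(a).
$$

Letting $a\uparrow1$, and separately $b\downarrow1$, gives $\ell'(\log u)=f'(u)-1$ for all $u>0$. Hence $\ell=\mathcal L_f$. $\qquad\blacksquare$

### B.3 The Interchange in (R) Cannot Be Dropped

For $y,\theta\in\mathbb R$, let $x=\theta^2(1+|y|)$ and

$$
p_\star(y)=\tfrac14(1+|y|)^{-3/2},
\qquad
p_\theta(y)=p_\star(y)+\tfrac14\operatorname{sgn}(y)\,\theta^3e^{-x}.
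$$

The perturbation is odd in $y$, and $|u_\theta-1|=x^{3/2}e^{-x}<1$ for $y\neq0$. So $p_\theta$ is a positive probability density that is smooth in $\theta$. For $F(u)=(u-1)^2/2$, changing variables from $y$ to $x$ gives

$$
\mathcal D_f(p_\theta\|p_\star)=\frac{|\theta|}{4}\int_{\theta^2}^\infty x^{3/2}e^{-2x}\,dx.
$$

This is finite but not differentiable at $\theta=0$, whereas the expected loss gradient there exists and equals $0$.
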